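\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemmaB}{Lemma}
\renewcommand{\thelemmaB}{B\arabic{lemmaB}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sm}{\mathscr{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Kolmogorov barrier for continuously adaptive bases:\\ sharp limits and identifiability of the parameter decoupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive techniques such as the Deep Orthogonal Decomposition (DOD) approximate a solution manifold by $n$ modes that depend continuously on $p$ features. We determine what such models can achieve in the worst case when both the features and the modes are chosen freely. On a convex manifold in a Hilbert space, none of them improves on the Kolmogorov width of index $n+2p$ by more than a factor of order $\sqrt{p+1}$. This is sharp: for monotone solutions of the transport and Burgers equations, the optimal error is of order $((p+1)(n+p+1))^{-1/2}$. The barrier also persists for finite superpositions of sources whenever there are fewer features than sources. For solutions with moving singularities, we prove that the decoupling into geometric and physical parameters is identifiable: every sufficiently accurate model with the least possible number of features recovers it. This addresses a question raised by the authors of the DOD. Finally, we find the exact convergence rate for moving point sources, for every number of features.
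\end{abstract}

\section{Introduction}

Reduced order models (ROMs) replace a parametrized partial differential equation (PDE) by a surrogate that is cheap to query. The classical construction projects all solutions onto a single space of dimension $n$. Its accuracy is limited by the Kolmogorov width $d_n(\Sm)$ of the solution manifold, which decays slowly when fronts, sources or obstacles move across the domain. This phenomenon is known as the Kolmogorov barrier \cite{OR,HPU}.

A popular remedy is to keep the representation linear and let the basis move. In the Deep Orthogonal Decomposition of Franco, Manzoni, Zunino and Hesthaven \cite{DOD}, the parameters are split into a geometric group $\mu$ and a physical group $\nu$, and a neural network maps $\mu$ to a local basis. Those authors assume that the slices obtained by freezing $\mu$ have rapidly decaying widths, and show that a network can match these widths on average. Transported subspaces \cite{RPM} have a similar structure, in which a few nonlinear variables steer many linear modes.

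In the DOD the splitting is supplied by the user, and \cite{DOD} ends by asking whether it could be discovered from data. Behind this question lies a more basic one. Suppose that the basis may depend on \emph{any} $p$ continuous functions of the parameters, such as the outputs of a bottleneck layer. When does some choice of these features remove the barrier, and how many are needed? A lower bound must rule out every feature map and every family of bases, however irregular. To our knowledge, no such bound was available that distinguishes the nonlinear variables from the linear ones.

Let $d_{p,n}$ be the best worst-case error attainable with $p$ features and $n$ modes. Our main result is that every compact convex subset $\Sm$ of a Hilbert space satisfies
\[
\frac{d_{n+2p}(\Sm)}{70\sqrt{p+1}}\;\le\; d_{p,n}\;\le\; d_{n+p}(\Sm).
\]
Thus a fixed number of features never improves the decay rate on such a set. Convexity can be traded for linearity of the PDE: with $k$ independent sources of any shape, no algebraic rate improves while $p<k$. In the opposite direction, adaptivity does remove the barrier when it is caused by singularities that depend on only $P$ parameters. We show that $P$ features are then necessary, and that accuracy alone forces them to reveal the hidden splitting.

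Section~\ref{sec:setup} defines the adaptive widths and reviews earlier bounds. Section~\ref{sec:barrier} presents the barrier and its sharpness. Section~\ref{sec:discover} treats identifiability and the exact rates for point sources, and Section~\ref{sec:concl} discusses limitations. The longer proofs are in the Appendix.

\section{Problem setup}\label{sec:setup}

Let $(H,\|\cdot\|)$ be a real Hilbert space of finite or infinite dimension, and let $\Xi$ be a compact metric space of parameters. Let $\F:\Xi\ni\xi\mapsto u_\xi\in H$ be continuous, with solution manifold $\Sm:=\F(\Xi)$. For $S\subset H$ we set
\[
d_n(S):=\inf_{\V}\;\sup_{u\in S}\;\dist(u,\V),
\]
where $\V$ ranges over the affine subspaces of dimension at most $n$. The usual width, defined with linear subspaces, lies between $d_n(S)$ and $d_{n-1}(S)$. We write $|\cdot|$ for the Euclidean norm.

A \emph{$(p,n)$-model} consists of a continuous feature map $\pi:\Xi\to\R^p$ and continuous maps $v_0,\dots,v_n:\R^p\to H$. Its local spaces and its error are
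\[
\V_y:=v_0(y)+\spann\{v_1(y),\dots,v_n(y)\},\qquad \sup_{\xi\in\Xi}\dist(u_\xi,\V_{\pi(\xi)}).
\]
The \emph{adaptive width} $d_{p,n}(\F)$ is the infimum of the error over all $(p,n)$-models.

For $p=0$ we recover $d_n(\Sm)$. For $n=0$ we obtain encoder--decoder pairs with $p$ latent variables. The DOD is the case $\pi(\mu,\nu)=\mu$ and $v_0=0$. No modulus of continuity is imposed, so lower bounds on $d_{p,n}$ apply to networks of any size. Using $p$ coordinates of a fixed $(n+p)$-dimensional space as features gives
\[
d_{p,n}(\F)\le d_{n+p}(\Sm).
\]
The following elementary lemma relates $d_{p,n}$ to the widths of the slices $\Sm_y:=\F(\pi^{-1}(y))$.

\begin{lemma}\label{lem:slices}
Let $\pi:\Xi\to\R^p$ be continuous and let $\eps>\sup_y d_n(\Sm_y)$. Then there is $\eta>0$ such that
\begin{equation}\label{eq:local}
d_n\big(\F(\pi^{-1}(U))\big)<\eps\qquad\text{for every }U\subset\R^p\text{ of diameter at most }\eta.
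\end{equation}
Moreover, some $(p,2^p(n+1))$-model with feature map $\pi$ has error at most $\eps$.
\end{lemma}
\begin{proof}
By compactness, a space that approximates $\Sm_y$ with error less than $\eps$ does the same for $\F(\pi^{-1}(U_y))$, where $U_y$ is a neighborhood of $y$. A Lebesgue number of the resulting cover of $\pi(\Xi)$ gives \eqref{eq:local}.

Take the tensor-product hat functions $\phi_\alpha$, $\alpha\in\mathbb Z^p$, of a grid so fine that their supports have diameter at most $\eta$. Choose $e_{\alpha,0},\dots,e_{\alpha,n}$ whose span contains the affine space that \eqref{eq:local} provides for the support of $\phi_\alpha$. Use the modes
\[
\sum_{\alpha\equiv c\;(\mathrm{mod}\,2)}\phi_\alpha(y)\,e_{\alpha,i},\qquad c\in\{0,1\}^p,\quad 0\le i\le n.
\]
At each $y$, some $\phi_\alpha$ is positive and all others of the same parity vanish. Hence $\V_y$ contains the corresponding affine space.
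\end{proof}

\subsection{An instructive example}\label{sec:example}

Consider nonincreasing profiles $u:(0,2)\to[0,1]$ in $H=L^2(0,2)$. For $p\ge1$, split $u$ into layers and record the mean position of each:
\[
u_j:=\min\Big\{\Big(u-\frac{j-1}{p}\Big)^{+},\frac1p\Big\},\qquad y_j:=p\int_0^2u_j\,dx,\qquad v_0(y):=\frac1p\sum_{j=1}^p\mathbf 1_{\{x<y_j\}}.
\]
By monotonicity, $u_j$ agrees with $p^{-1}\mathbf 1_{\{x<y_j\}}$ almost everywhere outside the set $\{0<u_j<1/p\}$, and these sets are disjoint. The residual $u-v_0(y)$ is therefore bounded by $1/p$, and its total variation is at most $2$.

With no modes, the error is at most $\sqrt2/p$. With piecewise constants on $n\ge1$ equal cells, the squared error is at most $2/n$ times the sum of the squared oscillations, hence at most $8/(pn)$. For $p=0$ we take $v_0=0$ and obtain the same bounds as for $p=1$. Thus every $\F$ with values in this class satisfies
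\begin{equation}\label{eq:upper}
d_{p,n}(\F)\le\frac{C}{\sqrt{(p+1)(n+p+1)}}.
\end{equation}
These features gain a factor $\sqrt p$, but the rate in $n$ is still $n^{-1/2}$. We shall see that no cleverer choice does better.

\subsection{Existing bounds in the literature}

Analyses of adaptive bases have mostly taken the features as given. They concern the regularity of optimal local bases \cite{Franco} and their approximation by networks \cite{DOD,KO}. Temlyakov's nonlinear widths \cite{Tem} allow a choice among finitely many subspaces, but the resulting bounds depend on their number, which is unrestricted here.

Manifold widths and their stable versions \cite{DHM,CDPW} treat all latent variables as nonlinear; see \cite{RW} for their use in model reduction. They are the source of the lower bounds discussed for the two-index width of \cite{RPM}. The closest general result is Pukhov's inequality between Kolmogorov and Bernstein widths \cite{Puk}, recently extended to all $s$-numbers by Ullrich \cite{Ull}. Combined with the Borsuk--Ulam bound of \cite{DHM}, it gives
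\[
d_{n+p}\le\sqrt{e(n+p+1)}\;d_{p,n}
\]
for symmetric convex sets. This settles the case $n=0$, but leaves open whether a single feature could turn a rate $n^{-1/2}$ into $n^{-1}$. For \emph{linear} features on symmetric sets, a factor $1+\sqrt p$ follows from the classical bound for projections onto subspaces of codimension $p$ \cite{GG}. We obtain this order for arbitrary continuous features. In spirit the result is a waist inequality \cite{Gro}, with the size of a fiber measured by its Kolmogorov width.

\section{The Kolmogorov barrier for adaptive bases}\label{sec:barrier}

The first result covers every compact convex subset of $H$, by taking $\F$ to be the inclusion. It also covers every well-posed linear PDE whose sources, boundary values or initial values range over a compact convex class.

\begin{theorem}\label{thm:convex}
Let $\Xi$ be a compact convex subset of a normed space, and let $\F:\Xi\to H$ be continuous and affine. Then, for all $p,n\ge0$,
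\begin{equation}\label{eq:main}
d_{n+2p}(\Sm)\le70\sqrt{p+1}\;d_{p,n}(\F).
\end{equation}
If $\Xi$ is centrally symmetric, then
\begin{equation}\label{eq:sym}
d_{p,n}(\F)\le d_{n+p}(\Sm)\le24\sqrt{p+1}\;d_{p,n}(\F).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

The idea is to select, continuously in $y$, a family of solutions that $\V_y$ approximates badly. A fixed point argument then finds one whose feature vector is exactly $y$. The difficulty is that continuous selection requires averaging, and averaging $N$ orthogonal residuals shrinks them by $\sqrt N$. We show that the effective value of $N$ can be kept of order $p$, independently of $n$ and of how fast $\V_y$ varies.

\begin{remark}
By Lemma~\ref{lem:slices} and \eqref{eq:main}, if some continuous $\pi:\Xi\to\R^p$ satisfies $\sup_yd_n(\Sm_y)=O(n^{-\beta})$, then $d_n(\Sm)=O(n^{-\beta})$. The scenario of \cite{DOD}, with slow global decay and fast decay on slices, therefore never occurs in this setting, even after a nonlinear change of parameters. This conclusion does not require the local bases to be continuous.
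\end{remark}

\subsection{Sharpness for transport and Burgers equations}

The index in \eqref{eq:sym} cannot be lowered, since $d_{p,n}$ vanishes on sets of affine dimension $n+p$. The next result shows that the order of the factor in \eqref{eq:main} is optimal for all $p$ and $n$. It also shows how Theorem~\ref{thm:convex} applies to a nonlinear PDE.

Let $K$ be the set of nonincreasing $f:\R\to[0,1]$ with $f=1$ for $x<0$ and $f=0$ for $x>1$, equipped with the metric of $H=L^2(0,2)$.

\begin{corollary}\label{cor:burgers}
Let $\F:K\to H$ map an initial datum to the solution at time $1/2$ of $u_t+u_x=0$, or to the entropy solution at time $1/2$ of $u_t+(u^2/2)_x=0$. In both cases, with absolute constants,
\[
d_{p,n}(\F)\asymp\frac{1}{\sqrt{(p+1)(n+p+1)}}\qquad\text{for all }p,n\ge0.
\]
\end{corollary}
\begin{proof}
Both equations preserve monotonicity and the range $[0,1]$, so \eqref{eq:upper} applies.

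Let $K'$ consist of those $f\in K$ with $f=1$ for $x<1/2$. We claim that there is a continuous $\mathcal R:K'\to K$ with $\F(\mathcal Rf)=f$. For transport, $\mathcal R$ is a shift. For Burgers, let $w$ be the entropy solution with the nondecreasing datum $f(-x)$. It is locally Lipschitz for $t>0$, so $w(1/2-t,-x)$ is an entropy solution for $0\le t\le1/2$. Take $\mathcal Rf(x):=w(1/2,-x)$. This belongs to $K$ because characteristic speeds lie in $[0,1]$, and $\mathcal R$ is continuous by $L^1$-contraction. Composing feature maps with $\mathcal R$ gives
\[
d_{p,n}(\F)\ge d_{p,n}(\F\circ\mathcal R)\ge\frac{d_{n+2p}(K')}{70\sqrt{p+1}}.
\]

It remains to bound $d_m(K')$, which we do as in \cite{OR}. Put $N=2m+2$. Differences of unit steps in $K'$ give $N$ orthogonal functions of norm $(2N)^{-1/2}$. Every $m$-dimensional linear space is at distance at least $(4N)^{-1/2}$ from one of them. Hence $d_m(K')\ge\frac12(4N)^{-1/2}$.
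\end{proof}

Accuracy $\eps$ thus requires $(p+1)(n+p+1)\gtrsim\eps^{-2}$, and this is sufficient. The formula describes the whole range between a global basis, where $n\asymp\eps^{-2}$, and an autoencoder, where $p\asymp\eps^{-1}$.

\subsection{Finitely many sources}

Many solution manifolds have few parameters and are not convex. Let $\Theta\subset\R^P$ be compact and convex, and let $\psi:\Theta\to H$ be any continuous map. One may think of $\psi(\mu)$ as the response of a linear PDE to a source with position and shape $\mu$. For $k$ such sources, the solution map is
\[
\F_k(\mu_1,\dots,\mu_k,\nu_1,\dots,\nu_k):=\sum_{j=1}^k\nu_j\,\psi(\mu_j),\qquad\mu_j\in\Theta,\quad\nu_j\in[0,1].
\]

\begin{theorem}\label{thm:super}
For all $0\le p<k$ and $n\ge0$,
\[
d_{p,n}(\F_k)\ge\tfrac13\sqrt{k-p}\;\,d_{n+128k^2}(\psi(\Theta)).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

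A fixed basis already gives $d_{0,n+1}(\F_k)\le k\,d_n(\psi(\Theta))$. Hence fewer than $k$ features cannot improve any algebraic rate. The threshold is optimal, since $d_{k,k}(\F_k)=0$ when $P=1$.

\section{Discovering the decoupling}\label{sec:discover}

We now turn to problems for which a good splitting exists but is unknown. Let $H=L^2(\Omega)$, where $\Omega$ is a domain in $\R^d$ or a flat torus. Suppose that $\Xi$ is identified with $\Theta\times\Theta'=[0,1]^P\times[0,1]^{P'}$ through an unknown homeomorphism $\xi\mapsto(\mu,\nu)$. Since feature maps are only required to be continuous, we may state everything in the hidden coordinates.

Fix an integer $m$. Let $E_t(u;z)$ be the distance in $L^2(B(z,t))$ from $u$ to the polynomials of degree at most $m$. We consider two assumptions.

\begin{itemize}
\item[H1.] \emph{The geometric parameters move singularities.} There are continuous markers $z_1,\dots,z_J:\Theta\to\Omega$ and constants $s,c_0,C_0,t_0>0$ such that, for all $\mu,\mu',\nu,j$ and $0<t\le t_0$,
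\begin{itemize}
\item[(i)] $\max_l|z_l(\mu)-z_l(\mu')|\ge c_0|\mu-\mu'|_\infty$;
\item[(ii)] $E_t(u_{\mu,\nu};z_j(\mu))\ge c_0t^s$;
\item[(iii)] $E_t(u_{\mu,\nu};z_j(\mu'))\le C_0t^s(t/L)^{d+1}$ whenever $L:=|z_j(\mu)-z_j(\mu')|\ge C_0t$.
\end{itemize}
\item[H2.] \emph{The slices are easier.} For some $\beta>s$, we have $\sup_\mu d_n(\{u_{\mu,\nu}\}_{\nu\in\Theta'})=O(n^{-\beta})$.
\end{itemize}
H2 is the slice condition of \cite{DOD}, with $s$ as the threshold for the exponent. H1 is verified in Section~\ref{sec:verify}; the learner need not know the markers. A \emph{leaf} of a model is a connected component of a level set of its feature map.

\begin{theorem}\label{thm:ident}
Assume H1. There is a constant $C_1$, depending only on the problem, with the following property. Take any $(p,n)$-model with error less than $\eps$, and put $\gamma:=C_1(n+1)\eps^{1/s}$.
\begin{itemize}
\item[(a)] Any two points on the same leaf satisfy $|\mu-\mu'|_\infty\le\gamma$.
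\item[(b)] If $p<P$, then $\gamma\ge1$. Consequently, $d_{p,n}(\F)\ge(C_1(n+1))^{-s}$.
\item[(c)] If $p=P$ and $\gamma\le1/2$, then for every $\mu_0\in\Theta$ there is a leaf on which $|\mu-\mu_0|_\infty\le3\gamma$ and $\nu$ takes every value in $\Theta'$.
\end{itemize}
If H2 also holds, there are $(P,n)$-models with $\gamma=O(n^{1-\beta/s})\to0$, and
\[
P=\min\{p:\ n^sd_{p,n}(\F)\to0\text{ as }n\to\infty\}.
\]
\end{theorem}

In case (c), every true slice $\{\mu_0\}\times\Theta'$ is within Hausdorff distance $3\gamma$ of a learned leaf, in the maximum norm. For instance, suppose that $\xi$ is just an unknown permutation of $(\mu,\nu)$. Then the geometric coordinates are exactly those that vary by at most $1/2$ on every leaf.

The proof uses two lemmas.

\begin{lemma}\label{lem:sep}
Under H1 there is $c_1>0$ with the following property. If $2n+2$ solutions have their $j$th markers pairwise at least $h$ apart, then every affine space of dimension at most $n$ is at distance at least $c_1h^s$ from one of them.
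\end{lemma}
\begin{proof}
Call the solutions $u_l$ and put $t=\eta h$, where $\eta$ is a small constant. The markers range over a bounded set, so we can ensure that $t\le t_0$ and $\eta\le\min\{1/2,1/C_0\}$.

Let $\varphi_l$ be the normalized residual of the best polynomial approximation to $u_l$ on the ball of radius $t$ around its marker, extended by zero. The $\varphi_l$ have disjoint supports and annihilate polynomials of degree at most $m$. If $L_{il}$ is the distance between two markers, H1 gives
\[
\langle u_l,\varphi_l\rangle\ge c_0t^s,\qquad|\langle u_i,\varphi_l\rangle|\le C_0t^s\eta^{d+1}(h/L_{il})^{d+1}\quad(i\ne l).
\]
The markers are $h$-separated, so $\sum_{i\ne l}(h/L_{il})^{d+1}$ is bounded in terms of $d$. By Schur's test, for small $\eta$ all singular values of the matrix $(\langle u_i,\varphi_l\rangle)$ are at least $c_0t^s/2$.

Replacing each $u_i$ by its best approximation in an affine space $\V$ of dimension at most $n$ yields a matrix of rank at most $n+1$. By Bessel's inequality and the Eckart--Young theorem,
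\[
\sum_{i=1}^{2n+2}\dist(u_i,\V)^2\ge(n+1)(c_0t^s/2)^2.\qedhere
\]
\end{proof}

\begin{lemma}[Dybowski and G\'orka \cite{DG}]\label{lem:level}
If $f:[0,1]^N\to\R^p$ is continuous and $p<N$, then some connected subset of a level set of $f$ meets two opposite faces of the cube.
\end{lemma}
\begin{proof}
Cover the image by small open sets, with each point in at most $p+1\le N$ of them. The components of their preimages form an open cover of the cube with the same bound on multiplicity. By Lebesgue's covering theorem, one component meets two opposite faces. Let the mesh tend to zero and take a Hausdorff limit of a subsequence of the closures.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
(a) Suppose that two points of a leaf satisfy $D:=|\mu-\mu'|_\infty>0$. Choose $j$ with $|z_j(\mu)-z_j(\mu')|\ge c_0D$. By connectedness, the distance of the $j$th marker from $z_j(\mu)$ takes all values in $[0,c_0D]$ on the leaf. The leaf thus contains $2n+2$ points whose markers are separated by $h=c_0D/(2n+1)$. They share one local space, so Lemma~\ref{lem:sep} gives $c_1h^s<\eps$. This proves (a) with $C_1=2c_0^{-1}c_1^{-1/s}$.

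(b) Fix $\nu$ and apply Lemma~\ref{lem:level} to $\pi(\cdot,\nu)$. Some coordinate of $\mu$ varies by $1$ on a leaf, and (a) applies.

(c) Let $\Theta_0\subset\Theta$ be a cube of side $2\gamma$ containing $\mu_0$, and let $\Gamma:[0,1]\to\Theta'$ be a continuous surjection. Apply Lemma~\ref{lem:level} to $(\mu,\tau)\mapsto\pi(\mu,\Gamma(\tau))$ on $\Theta_0\times[0,1]$. The image in $\Theta\times\Theta'$ of the resulting connected set lies in one leaf. By (a), the set cannot join opposite faces of $\Theta_0$, so it joins $\tau=0$ to $\tau=1$. Hence $\nu$ takes all values on that leaf. The leaf meets $\Theta_0\times\Theta'$, so (a) gives $|\mu-\mu_0|_\infty\le3\gamma$ on it.

Under H2, Lemma~\ref{lem:slices} with $\pi=\mu$ gives $(P,n)$-models with error $O(n^{-\beta})$. Together with (b), this proves the last assertions.
\end{proof}

\begin{remark}
The condition $\beta>s$ cannot be relaxed to $\beta\ge s$. For $u_\xi=\mathbf 1_{(0,1+\xi_1)}+\mathbf 1_{(0,3+\xi_2)}$ on $(0,5)$, with $\xi\in[0,1]^2$, either coordinate can serve as $\mu$, with $\beta=s=1/2$.
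\end{remark}

\begin{remark}
The accuracy required in Theorem~\ref{thm:ident} can be certified from finitely many snapshots. Let $\hat u_\xi\in\V_{\pi(\xi)}$ be the prediction of a ROM, and suppose that the training parameters form an $h$-net. The error is then at most the largest training error plus the modulus of continuity of $u_\xi-\hat u_\xi$ at $h$.

A small mean-square error does not suffice. Partition the parameter cube into small cells, let a scalar $\pi$ equal the cell's index outside thin transition layers, and let $v_0$ interpolate one snapshot per cell, piecewise linearly. This $(1,0)$-model has arbitrarily small mean-square error for the uniform distribution, whatever the value of $P$.
\end{remark}

\subsection{Moving interfaces and point sources}\label{sec:verify}

\emph{Interfaces.} Let $\Sigma_\mu$ be a smooth hypersurface that crosses each of $J$ fixed short segments once, uniformly transversally. Suppose that the crossing points $z_j(\mu)$ satisfy (i). Near the segments, let $u_{\mu,\nu}$ be smooth up to each side of $\Sigma_\mu$, with uniform bounds. Assume that its derivatives of order less than $\ell$ are continuous across $\Sigma_\mu$, and that the jump of its $\ell$th normal derivative is bounded away from zero. Then H1 holds with $s=\ell+d/2$ and $m=\ell+d$.

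Indeed, on $B(z_j(\mu),t)$ the solution is a polynomial plus a nonzero multiple of a truncated $\ell$th power of the normal coordinate, up to $o(t^s)$ in $L^2$. Scaling gives (ii). In (iii) the ball misses $\Sigma_\mu$ if $C_0$ is large, and Taylor's formula gives $E_t=O(t^{s+d+1})$.

As an example, consider $-\nabla\cdot(a_\nu\nabla u)=1$ in a bounded planar domain with a smooth convex obstacle removed, with zero Dirichlet data, and extend $u$ by zero into the obstacle. Let $a_\nu$ be smooth, uniformly positive and affine in $\nu$. Let $\mu$ describe small rigid motions of the obstacle, which we assume is not a disc. Elliptic regularity and Hopf's lemma give $\ell=1$. The normal velocities of the three basic motions are linearly independent functions on the boundary, so three suitable markers satisfy (i) by the inverse function theorem. H2 holds for every $\beta$ because $u$ is holomorphic in $\nu$, uniformly in $\mu$ \cite{CD}. Thus three features are necessary and sufficient for superalgebraic convergence, and the slices of constant position and orientation are identifiable.

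\emph{Point sources.} On the torus $(\R/\mathbb Z)^d$ with $d\le3$, consider the zero-mean solution of
\begin{equation}\label{eq:sources}
-\Delta u=\sum_{j=1}^k\nu_j(\delta_{z_j}-1),\qquad z_j\in D_j,\quad\nu_j\in[1,2],
\end{equation}
where $D_1,\dots,D_k$ are disjoint closed cubes in $[0,1/2]^d$. After rescaling, $\mu=(z_1,\dots,z_k)$ and $P=kd$. H1 holds with the sources as markers, $m=2$ and $s=2-d/2$.

To see this, note that near $D_j$ the solution is $\nu_jG_0(x-z_j)$ plus a uniformly smooth function, where $G_0$ is the fundamental solution. The smooth part contributes $O(t^{s+d+1})$ to $E_t$. Since $G_0$ is homogeneous of degree $2-d$ up to an additive constant, scaling gives (ii). Its third derivatives are $O(|x|^{-d-1})$, which gives (iii).

\subsection{Exact rates with too few features}

For point sources we can quantify the cost of an incomplete decoupling.

\begin{theorem}\label{thm:stairs}
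Let $\F$ be the solution map of \eqref{eq:sources}. For every $0\le p<kd$ and $n\ge1$,
\[
d_{p,n}(\F)\asymp n^{-\frac{2-d/2}{d-\lfloor p/k\rfloor}},
\]
with constants independent of $n$. If $p\ge kd$ and $n\ge k$, then $d_{p,n}(\F)=0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:stairs}.
\end{proof}

In three dimensions the rate is $n^{-1/6}$ for $p<k$, then $n^{-1/4}$ for $k\le p<2k$, and $n^{-1/2}$ for $2k\le p<3k$. It changes only at multiples of $k$. The optimal rate is attained by recording the same number of coordinates of every source.

\section{Conclusions}\label{sec:concl}

The benefit of a continuously adaptive basis depends on the origin of the Kolmogorov barrier. On convex manifolds, $p$ features are worth at most $2p$ additional modes and a factor of order $\sqrt{p+1}$. When the barrier comes from singularities with $P$ degrees of freedom, $P$ features attain the decay rate of the slices, and every model that does so reveals those slices.

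The results concern worst-case errors in Hilbert norms, and the constants have not been optimized. We do not know whether the index $n+p$ is valid in Theorem~\ref{thm:convex} without symmetry. The exponent $s=\ell+d/2$ is not claimed to be optimal for interfaces in dimension $d\ge2$. Finally, Theorem~\ref{thm:ident} establishes identifiability. It does not guarantee that a given training algorithm finds an accurate model, and we have not verified its hypotheses for the Navier--Stokes and Eikonal experiments of \cite{DOD}.

\appendix

\section{Proofs of Theorems \ref{thm:convex} and \ref{thm:super}}\label{app:proof}

The proofs rely on the lemmas of Appendix~\ref{app:select}, which can be read independently. We write $\lambda_r$ and $\sigma_r$ for the $r$th largest eigenvalue and singular value, and $g\otimes g$ for the operator $\langle\cdot,g\rangle g$.

Fix a model with error less than $\eps$. We may assume that its modes are linearly independent at every $y$. Indeed, choose $\eps'$ strictly between the error and $\eps$. By compactness of $\Xi$, finitely many coefficient vectors suffice to approximate every $u_\xi$ within $\eps'$. Replace $H$ by $H\oplus\R^n$ and $v_i$ by $(v_i,\eta e_i)$ for $i\ge1$. For small $\eta>0$ the error remains below $\eps$, and the widths of subsets of $H$ do not change.

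The orthogonal projection $Q_y$ onto the complement of the span of the modes is then norm-continuous in $y$, and
\begin{equation}\label{eq:err}
\|Q_y(u_\xi-v_0(y))\|<\eps\qquad\text{whenever }\pi(\xi)=y.
\end{equation}
Let $Y\subset\R^p$ be a closed cube containing $\pi(\Xi)$ in its interior.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
The case $p=0$ is trivial, so let $p\ge1$. Put $r=p+1$ in the symmetric case and $r=2p+1$ in general. Let $0<\omega<d_{n+r-1}(\Sm)$; if this width is zero, there is nothing to prove.

\emph{Step 1: residuals.} Fix $\xi_0\in\Xi$, taking the center in the symmetric case. Choose $\xi_1,\dots,\xi_M$ whose solutions form so fine a net of $\Sm$ that their $(n+r-1)$-width exceeds $\omega$. Set
\[
g_i(y):=\frac2\omega\,Q_y(u_{\xi_i}-u_{\xi_0}).
\]
If $W$ is a linear space with $\dim W<r$, then $u_{\xi_0}+\ker Q_y+W$ has dimension at most $n+r-1$. Some $u_{\xi_i}$ is farther than $\omega$ from it, and so $\dist(g_i(y),W)>2$. Thus the $g_i$ are $r$-spread in the sense of Appendix~\ref{app:select}.

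\emph{Step 2: continuous weights.} Take $\rho_i$, $T$, $A$ and $\hat g_i$ from Lemma~\ref{B:design}. Apply Lemma~\ref{B:greedy} with $k=2r+p\le3r$ and $\kappa=1/16$, so that $T_0=64(r+p)\le128r$. Define
\[
w_i(y):=\frac1{67r}\Big[\frac{\rho_i(y)}2\min\Big\{1,\frac{T_0}{T(y)}\Big\}+\sum_{j:\,i_j(y)=i}\chi_j(y)\Big].
\]
These functions are continuous and nonnegative, and $\sum_iw_i\le(64r+3r)/(67r)=1$. We claim that
\begin{equation}\label{eq:spread}
\lambda_r\Big(\sum_iw_i\,g_i\otimes g_i\Big)\ge\frac1{134r}\qquad\text{on }Y.
\end{equation}
If $T(y)<T_0$, this follows from the first term of $w_i$, since $\lambda_r(A)>1$.

If $T(y)\ge T_0$, choose $2r$ indices $j$ with $\chi_j(y)=1$. The Gram matrix of the corresponding $\hat g_{i_j}$ has diagonal entries greater than $1$. Its off-diagonal part has squared Frobenius norm less than $2\cdot2r\kappa=r/4$, and so has fewer than $r$ eigenvalues below $-1/2$. The Gram matrix therefore has at least $r$ eigenvalues that are at least $1/2$. Since the $\hat g_i$ are the images of the $g_i$ under one contraction, the sum of $g_{i_j}\otimes g_{i_j}$ over the chosen indices has $\lambda_r\ge1/2$. This proves \eqref{eq:spread}.

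Define $Z_y:\R^M\to H$ by
\[
Z_ya:=\sum_i\sqrt{w_i(y)}\,a_i\,Q_y(u_{\xi_i}-u_{\xi_0}).
\]
By \eqref{eq:spread}, $\sigma_r(Z_y)\ge\omega/\sqrt{536r}>\sigma:=\omega/(24\sqrt r)$. Also, $\sum_i\sqrt{w_i}\,|a_i|\le1$ whenever $|a|\le1$, by the Cauchy--Schwarz inequality.

\emph{Step 3: the symmetric case.} For $|a|\le1$, the point
\[
\xi(a,y):=\xi_0+\sum_i\sqrt{w_i(y)}\,a_i\,(\xi_i-\xi_0)
\]
belongs to $\Xi$. Apply Lemma~\ref{B:fixed}(a) with $\Phi(a,y)=\pi(\xi(a,y))$ and $b_y=Q_y(u_{\xi_0}-v_0(y))$. At the resulting point, \eqref{eq:err} and the affinity of $\F$ give $\eps>\|b_y+Z_ya\|\ge\sigma$. Letting $\omega\uparrow d_{n+p}(\Sm)$ and $\eps\downarrow d_{p,n}(\F)$ proves \eqref{eq:sym}.

\emph{Step 4: the general case.} Define $\xi(a,y)$ with the positive part $a_i^+$ in place of $a_i$. This is a convex combination of $\xi_0,\dots,\xi_M$, and
\[
Q_y\big(u_{\xi(a,y)}-u_{\xi(-a,y)}\big)=Z_ya.
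\]
Lemma~\ref{B:fixed}(b) gives $(a,y)$ such that both parameters have feature vector $y$ and $\|Z_ya\|\ge\sigma$. By \eqref{eq:err}, $2\eps>\sigma$. Since $48\sqrt{2p+1}\le70\sqrt{p+1}$, this proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:super}]
Before making the reduction above, treat $v_0$ as an additional mode. Then the offset is zero and $\dim\ker Q_y=n+1$. Let $r=128k^2$ and $0<\omega<d_{n+r}(\psi(\Theta))$. As in Step 1, there are $\theta_1,\dots,\theta_M\in\Theta$ such that the maps $g_i(y)=2Q_y\psi(\theta_i)/\omega$ are $r$-spread.

Apply Lemma~\ref{B:greedy} with $\kappa=1/(8k)$. By Lemma~\ref{B:design},
\[
T\ge r/4=32k^2\ge16k(k+p)=T_0
\]
on all of $Y$. The off-diagonal part of the Gram matrix of $\hat g_{i_1},\dots,\hat g_{i_k}$ has Frobenius norm less than $\sqrt{2k\kappa}=1/2$. Therefore
\[
\Big\|\sum_j\nu_jg_{i_j}\Big\|^2\ge\Big\|\sum_j\nu_j\hat g_{i_j}\Big\|^2\ge\frac{|\nu|^2}2\qquad\text{for all }\nu\in\R^k.
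\]
Define a continuous parameter $\xi(y)$ by
\[
\nu_j(y):=(2\chi_j(y)-1)^+,\qquad\mu_j(y):=\theta_1+\min\{1,2\chi_j(y)\}\,(\theta_{i_j(y)}-\theta_1).
\]
Then $\mu_j=\theta_{i_j}$ whenever $\nu_j>0$, and $|\nu(y)|^2\ge k-p$. By Brouwer's theorem, $\pi(\xi(y))=y$ for some $y\in Y$. At this point \eqref{eq:err} gives
\[
\eps>\frac\omega2\sqrt{\frac{k-p}2}\ge\frac\omega3\sqrt{k-p}.\qedhere
\]
\end{proof}

\section{Continuous selections}\label{app:select}

Throughout, $Y\subset\R^p$ is a closed cube. A \emph{brick tiling} is obtained by cutting $Y$ into slabs along hyperplanes $y_1=\text{const}$, then cutting each slab separately along hyperplanes $y_2=\text{const}$, and so on. The bricks are the final closed boxes. A list of tilings is \emph{generic} if all cuts, in all pieces of all tilings, occur at distinct values. By perturbing a uniform grid, any generic list can be extended by an arbitrarily fine tiling in which all side lengths agree within a factor of $2$. These covers are variants of those of Lebesgue and Ostrand \cite{Ost}.

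\begin{lemmaB}\label{B:bricks}
In a generic list of $k$ tilings, every $y\in Y$ lies in at most $k+p$ bricks in total.
\end{lemmaB}
\begin{proof}
Initially $y$ lies in $k$ pieces, one per tiling. At most one cut occurs at the value $y_l$, so the cuts in direction $l$ increase the count by at most one.
\end{proof}

We call continuous maps $g_1,\dots,g_M:Y\to H$ \emph{$r$-spread} if $\max_i\dist(g_i(y),W)>2$ for every $y\in Y$ and every linear space $W$ with $\dim W<r$. The next lemma is a regularized form of the optimal design argument of Kiefer and Wolfowitz \cite{KW}.

\begin{lemmaB}\label{B:design}
Let $g_1,\dots,g_M$ be $r$-spread. There are continuous $\rho_i:Y\to[0,1]$ such that, with
\[
A:=\sum_i\rho_i\,g_i\otimes g_i,\qquad\hat g_i:=(I+A)^{-1/2}g_i,\qquad T:=\sum_i\rho_i,
\]
the following hold at every point of $Y$:
\begin{itemize}
\item[(a)] $\sum_i\rho_i\,\hat g_i\otimes\hat g_i\le I$;
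\item[(b)] $\|\hat g_i\|^2\le2$ for all $i$, and $\|\hat g_i\|>1$ whenever $\rho_i>0$;
\item[(c)] $\lambda_r(A)>1$ and $T\ge r/4$.
\end{itemize}
\end{lemmaB}
\begin{proof}
Let $\rho(y)$ maximize
\[
\log\det\Big(I+\sum_i\rho_i\,g_i(y)\otimes g_i(y)\Big)-\sum_i\Big(\rho_i+\frac{\rho_i^2}2\Big)
\]
over $[0,\infty)^M$, the determinant being taken on the span of the $g_i(y)$. This function is strictly concave and tends to $-\infty$ at infinity, so the maximizer exists and is unique. The optimality conditions are
\[
\|\hat g_i\|^2\le1+\rho_i,\qquad\text{with equality if }\rho_i>0.
\]
The sum in (a) equals $A(I+A)^{-1}\le I$. In particular $\rho_i\|\hat g_i\|^2\le1$, which gives $\rho_i\le1$ and (b). A unique maximizer of a jointly continuous function over the compact set $[0,1]^M$ depends continuously on $y$.

Let $W$ be spanned by $r-1$ leading eigenvectors of $A$. Since $g_i=(I+A)^{1/2}\hat g_i$, we have $\dist(g_i,W)^2\le2(1+\lambda_r(A))$. The spread condition forces $\lambda_r(A)>1$. Finally,
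\[
2T\ge\sum_i\rho_i\|\hat g_i\|^2=\tr A(I+A)^{-1}\ge r/2.\qedhere
\]
\end{proof}

Where $T$ is large, we can select a few nearly orthogonal vectors. Greedy labeling followed by a fixed point argument is also the method of Aharoni and Haxell \cite{AH}, in a combinatorial setting.

\begin{lemmaB}\label{B:greedy}
In the setting of Lemma~\ref{B:design}, let $k>p$, $\kappa>0$ and $T_0:=2(k+p)/\kappa$. There are continuous $\chi_j:Y\to[0,1]$ and labels $i_j:Y\to\{1,\dots,M\}$, for $1\le j\le k$, such that:
\begin{itemize}
\item[(a)] $i_j$ is locally constant on $\{\chi_j>0\}$;
\item[(b)] at every $y$, at least $k-p$ of the $\chi_j$ equal $1$;
\item[(c)] wherever $T\ge T_0$, we have $\|\hat g_{i_j}\|>1$ and $\sum_{l<j}\langle\hat g_{i_j},\hat g_{i_l}\rangle^2<\kappa$ for all $j$.
\end{itemize}
\end{lemmaB}
\begin{proof}
Let $Y_+$ be the compact set $\{T\ge T_0\}$. We construct a generic list of $k$ tilings, giving each brick $R$ a label $i(R)$. Suppose that $j-1$ tilings have been built, and let $y\in Y_+$. By Lemma~\ref{B:bricks}, fewer than $k+p$ existing bricks contain $y$. By Lemma~\ref{B:design}(a,b),
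\[
\sum_i\frac{\rho_i}T\sum_{R\ni y}\langle\hat g_i,\hat g_{i(R)}\rangle^2\le\frac1T\sum_{R\ni y}\|\hat g_{i(R)}\|^2<\frac{2(k+p)}T\le\kappa.
\]
Hence some $i$ with $\rho_i(y)>0$ satisfies
\begin{equation}\label{eq:label}
\|\hat g_i(y)\|>1,\qquad\sum_{R\ni y}\langle\hat g_i(y),\hat g_{i(R)}(y)\rangle^2<\kappa.
\end{equation}
The same $i$ works in a neighborhood of $y$: the inequalities are strict and, since bricks are closed, nearby points lie only in bricks that contain $y$. Choose the $j$th tiling so fine that each brick meeting $Y_+$ lies in one such neighborhood, and give it the corresponding label. Label the remaining bricks arbitrarily.

Let $i_j(y)$ be the label of any brick of the $j$th tiling containing $y$. Then (c) follows from \eqref{eq:label}. Let $\eta>0$ be less than half the smallest gap between cut values, and let $X_j$ be the union of the full hyperplanes containing the cuts of the $j$th tiling. Set $\chi_j(y):=\min\{1,\dist(y,X_j)/\eta\}$. This gives (a). Each of the $p$ coordinates of $y$ is within $\eta$ of at most one cut value, which gives (b).
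\end{proof}

\begin{lemmaB}\label{B:fixed}
Let $B$ be the closed unit ball of $\R^M$. Let $\Phi:B\times Y\to\operatorname{int}Y$ be continuous. Let $b_y\in H$ and the linear maps $Z_y:\R^M\to H$ depend continuously on $y$, with $\sigma_r(Z_y)>\sigma>0$ on $Y$.
\begin{itemize}
\item[(a)] If $r=p+1$, there is $(a,y)$ with $\Phi(a,y)=y$ and $\|b_y+Z_ya\|\ge\sigma$.
\item[(b)] If $r=2p+1$, there is $(a,y)$ with $\Phi(a,y)=\Phi(-a,y)=y$ and $\|Z_ya\|\ge\sigma$.
\end{itemize}
\end{lemmaB}
\begin{proof}
Fix $\tau$ with $\sigma<\tau<\min_y\sigma_r(Z_y)$. By uniform approximation, it suffices to treat Lipschitz $b$ and $Z$ with $\sigma_r(Z_y)\ge\tau$, and to obtain lower bounds arbitrarily close to $\tau$. Put
\[
J_y:=f(Z_y^*Z_y)Z_y^*,\qquad f(\lambda):=\frac1{\max\{\lambda,\tau^2\}},\qquad N_y:=I-J_yZ_y.
\]
A Lipschitz function of a symmetric matrix is Lipschitz in the Frobenius norm, so $J$ and $N$ are Lipschitz in $y$. The singular value decomposition shows that $\|J_y\|\le1/\tau$ and $\operatorname{rank}N_y\le M-r$. The range of $N_y$ is spanned by some $M-r$ of its columns. Hence, for any Lipschitz $c:Y\to\R^M$, the set
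\begin{equation}\label{eq:thin}
\bigcup_{y\in Y}\big(c(y)+N_y\R^M\big)
\end{equation}
is a finite union of locally Lipschitz images of $Y\times\R^{M-r}$, a set of dimension $M-r+p$.

(a) Let $\Psi(a,y):=a-J_y(b_y+Z_ya)=N_ya-J_yb_y$. Here $M-r+p=M-1$, so the image of $\Psi$ has measure zero. Choose $x$ outside it, with $|x|$ as small as we wish. By Brouwer's theorem, the map
\[
(a,y)\mapsto\Big(\frac{x-\Psi(a,y)}{|x-\Psi(a,y)|},\ \Phi(a,y)\Big)
\]
has a fixed point in $B\times Y$. There $\Phi(a,y)=y$, $|a|=1$ and $x-\Psi(a,y)=\alpha a$ for some $\alpha>0$. Thus $J_y(b_y+Z_ya)=(1+\alpha)a-x$, and so $\|b_y+Z_ya\|\ge\tau(1-|x|)$.

(b) Let $\mathcal C$ be the set \eqref{eq:thin} with $c=0$. It is closed under scalar multiplication, and now $M-r+p=M-p-1$. If a subspace $E$ has dimension at most $p$ and $E\cap\mathcal C=\{0\}$, then $\mathcal C+E$ has measure zero. Adjoining to $E$ a vector outside $\mathcal C+E$ preserves $E\cap\mathcal C=\{0\}$. We therefore obtain such a subspace $E$ of dimension $p+1$. Let $\Pi:\R^M\to\R^{M-p-1}$ be linear with kernel $E$.

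For $|a|=1$, consider
\[
\Big(\Phi(a,y)-\Phi(-a,y),\quad\Pi N_ya,\quad y-\tfrac12\big(\Phi(a,y)+\Phi(-a,y)\big)\Big).
\]
The first $M-1$ components are odd in $a$, and the last $p$ are even. They define a section of a vector bundle of rank $M-1+p$ over $\R\mathrm P^{M-1}\times Y$, a compact manifold of the same dimension. Deform this section linearly to $(a_1,\dots,a_{M-1},y-y_0)$, where $y_0\in\operatorname{int}Y$. Throughout the deformation, the last block is $y$ minus an interior point of $Y$, so there are no zeros on the boundary.

The final section has exactly one zero, and it is transversal. By homotopy invariance of the number of zeros modulo $2$, the original section also has a zero. There $\Phi(a,y)=\Phi(-a,y)=y$ and $N_ya\in E\cap\mathcal C=\{0\}$. Hence $a=J_yZ_ya$, and $\|Z_ya\|\ge\tau$.
\end{proof}

\section{Proof of Theorem \ref{thm:stairs}}\label{app:stairs}

Let $G$ be the zero-mean Green function, so that $u=\sum_j\nu_jG(\cdot-z_j)$. If $p\ge kd$, the positions serve as features and the $k$ translates of $G$ as modes. Now let $p<kd$, $q:=\lfloor p/k\rfloor$ and $s:=2-d/2$. Constants may depend on $p$, $k$, $d$ and the cubes $D_j$.

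\emph{Upper bound.} Write $x=(x',x'')$, where $x'$ consists of the first $q$ coordinates, and use $z_1',\dots,z_k'$ as features. The Fourier coefficients of $G$ are $(4\pi^2|\alpha|^2)^{-1}$ for $\alpha\ne0$. Discarding the frequencies with $|\alpha''|>\Lambda$ costs $O(\Lambda^{-s})$ in $L^2$. What remains of $G(x-z_j)$ is a linear combination of the real and imaginary parts of functions
\[
G_{\alpha''}(x'-z_j')\,e^{2\pi i\alpha''\cdot x''},\qquad|\alpha''|\le\Lambda,
\]
where the $G_{\alpha''}$ are the partial Fourier coefficients of $G$. These $O(\Lambda^{d-q})$ functions depend continuously on the features, so $d_{p,n}(\F)=O(n^{-s/(d-q)})$.

\emph{Lower bound.} Take a model with error less than $\eps$, and define $h$ by $c_1h^s=\eps$, with $c_1$ from Lemma~\ref{lem:sep}. It suffices to prove $(n+1)h^{d-q}\ge c>0$, so we may assume $h\le1$. By \eqref{eq:local} and Lemma~\ref{lem:sep}, there is $\eta>0$ such that, for every $U$ of diameter at most $\eta$, the set
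\[
B_j(U):=\{z_j(\xi):\pi(\xi)\in U\}
\]
is covered by $2n+1$ balls of radius $h$.

Let $Y$ be a closed cube containing $\pi(\Xi)$. Take a generic list of $k$ tilings with bricks of diameter less than $\eta$, whose side lengths agree within a factor of $2$ in each tiling. Enlarge the bricks to relatively open sets, so slightly that the diameters stay below $\eta$ and no new intersections are created. Each point then lies in at most $k+p$ of these sets, and each set meets a bounded number of others from its own tiling.

To each set $R$ of the $j$th tiling, assign an independent uniform random point $\zeta_R\in D_j$. For each family $\mathcal U$ of at most $q+1$ sets of that tiling with nonempty intersection $U$, consider the event
\begin{equation}\label{eq:event}
\operatorname{conv}\{\zeta_R:R\in\mathcal U\}\cap B_j(U)\ne\emptyset.
\end{equation}
The simplex of barycentric coordinates has an $h$-net with $O(h^{-q})$ points. Each fixed convex combination of the $\zeta_R$ has bounded density, because one of its coefficients is at least $1/(q+1)$. It therefore falls within distance $O(h)$ of a given point with probability $O(h^d)$. Thus \eqref{eq:event} has probability $O((n+1)h^{d-q})$.

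Each event shares random variables with at most $D$ others, where $D$ depends only on $p$. The Lov\'asz local lemma \cite{AS} states that, if all probabilities are at most $1/(e(D+1))$, then some outcome avoids all the events. Suppose that $(n+1)h^{d-q}$ is small enough for this, and fix such an outcome.

Let $(\phi_R)$ be a partition of unity subordinate to the sets of the $j$th tiling. Define $\xi(y)$ by placing the $j$th source at $\sum_R\phi_R(y)\zeta_R$, for each $j$, with all amplitudes equal to $1$. By Brouwer's theorem, $\pi(\xi(y))=y$ for some $y\in Y$. Since $k+p<k(q+2)$, some tiling $j$ has at most $q+1$ sets containing $y$. Call this family $\mathcal U$ and its intersection $U$. The point $z_j(\xi(y))$ lies in $\operatorname{conv}\{\zeta_R:R\in\mathcal U\}$ by construction, and in $B_j(U)$ because $\pi(\xi(y))=y\in U$. So \eqref{eq:event} occurs, a contradiction.

Hence $(n+1)h^{d-q}\ge c$, that is, $\eps\ge c'(n+1)^{-s/(d-q)}$.\hfill$\square$

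\end{document}
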